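# The exponents 3/4 and 1/2 for minimum distance tests of extreme-value dependence in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Berghaus, Bücher and Dette test for extreme-value dependence by means of a weighted $L^2$-distance which integrates uniformly over the simplex. We ask how small this distance can be for positively quadrant dependent $d$-dimensional copulas at uniform distance at least $\varepsilon<1/2$ from all extreme-value copulas. For fixed $\varepsilon$, a fixed weight function satisfying mild bounds and large $d$, the infimum lies between $\exp(-Kd^{3/4}\sqrt{\log d})$ and $\exp(-cd^{3/4})$. For i.i.d. data and a stronger integrability condition on the weight, the same exponent governs the sample size $n$. If $d^{11}\le n\le\exp(cd^{3/4})$, the Gaussian multiplier $p$-values under an explicit alternative are asymptotically those under an extreme-value copula. If $n\ge\exp(Kd^{3/4}\sqrt{\log d})$, all these alternatives are detected. A Dirichlet distribution on the simplex lowers the exponent to $1/2$, up to a logarithmic factor, and no distribution on the simplex gives the distance a smaller exponent. When the distance is compared with the mean of the limiting null distribution, both barriers hold for every weight function, even one depending on $d$.

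**Keywords:** Extreme-value copula, minimum distance test, high dimensions, multiplier bootstrap, approximate inclusion-exclusion

**AMS 2000 subject classifications:** 62G10, 62G32, 62H15

## 1. Introduction

Let $X=(X_1,\dots,X_d)$ be a random vector with continuous margins and copula $C$. For $y\in(0,1)$ and $t$ in the simplex $\Delta=\{t\in[0,1]^d:\sum_jt_j=1\}$ write $y^t=(y^{t_1},\dots,y^{t_d})$. The possible limits of copulas of componentwise maxima, called extreme-value copulas, are the copulas satisfying

$$\log C(y^t)=A(t)\log y\qquad\text{for all }y,t\tag{1.1}$$

for some function $A$, the Pickands dependence function (see [Pickands, 1981]).

Bivariate tests of (1.1) were proposed in [Ghoudi et al., 1998] and [Bücher et al., 2011], among others, and a multivariate one in [Kojadinovic et al., 2011]. A survey is given in [Bücher and Kojadinovic, 2016]. Our starting point is [Berghaus et al., 2013], where the two sides of (1.1) are compared in $L^2$, with a weight $h(y)$ and with Lebesgue measure in $t$. Among copulas dominating the independence copula $\Pi$, the minimal distance vanishes only for extreme-value copulas. This yields a consistent test for each fixed $d$. The authors note its computational cost in higher dimensions and call for a more feasible procedure.

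Empirical copula methods in growing dimension have since been developed for independence testing and for margins of fixed dimension (see [Bücher and Pakzad, 2024, 2025]). We know of no result describing how the power of the minimum distance test depends on $d$.

We show that there is a statistical obstruction in addition to the computational one, and we find its exponent. Consider copulas $C\ge\Pi$ at a fixed uniform distance $\varepsilon<1/2$ from the null hypothesis, and a fixed weight satisfying (2.1) below. The smallest value of the minimal distance is then $\exp(-d^{3/4+o(1)})$. For i.i.d. data, Gaussian multipliers and weights satisfying also (3.1), the sample size from which on the test detects these alternatives has the same exponent. The value $3/4$ is caused by Lebesgue measure on $\Delta$. Other measures can lower it to $1/2$, but no further.

We use two ideas from approximate inclusion-exclusion. One is the Chebyshev approximation of a conjunction, from [Linial and Nisan, 1990] and [Nisan and Szegedy, 1994]. The other is the dual construction of distributions with equal margins of order $\sqrt d$, for which we adapt [Špalek, 2008]. These ideas alone give the exponent $1/2$. The main additional step is an inequality which compares the uniform distance of two copulas with their distance at a random point close to $(1,\dots,1)$.

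Section 2 treats the distance and Section 3 the test. The longer proofs are collected in Section 4.

## 2. Measuring deviations from an extreme-value copula in high dimensions

Operations on vectors are componentwise. For a copula $C\ge\Pi$ put $L(x)=-\log C(e^{-x})$, so that $0\le L(x)\le\sum_jx_j$. Let $\pi$ be a probability measure on $\Delta$ and let $T\sim\pi$. For a weight $h\ge0$ put $\omega(s)=h(e^{-s})e^{-s}$ and $B_h=\int_0^\infty s^2\omega(s)\,ds$, and define

$$\|f\|^2=\int_0^\infty \mathbb E f(s,T)^2\,\omega(s)\,ds,\qquad \|f\|_\perp=\inf_A\|f(s,t)-sA(t)\|.$$

Functions of $x$ are evaluated at $x=st$, and functions of $u\in[0,1]^d$ at $u=e^{-st}$. We study

$$M_{h,\pi}(C)=\|L\|_\perp^2 .$$

The infimum is attained at $A^*(t)=B_h^{-1}\int sL(st)\omega(s)\,ds$. For uniform $\pi$, $M_{h,\pi}(C)$ is $(d-1)!$ times the quantity $M_h(C,A^*)$ of [Berghaus et al., 2013].

Unless stated otherwise, $h$ is fixed and satisfies, for some $c_h,b,\lambda_0>0$,

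$$h(y)\ge c_hy^b\quad\text{on }(0,1),\qquad\int_0^1(\log y)^2h(y)y^{-\lambda_0}\,dy<\infty.\tag{2.1}$$

This covers the weights $-y^l/\log y$, $l\ge0$, proposed in that paper.

Fix $\varepsilon\in(0,1/2)$. Let $\rho(C)$ be the uniform distance from $C$ to the set of extreme-value copulas, and let

$$\mathcal C_d=\{C\ge\Pi:\rho(C)\ge\varepsilon\}.$$

For fixed $\beta\in[0,1/2]$ let $\pi_\beta$ be the symmetric Dirichlet distribution with parameter $\theta=d^{-\beta}$. Thus $\pi_0$ is uniform. Put

$$\kappa=\frac34-\frac\beta2,\qquad\Lambda_d=d^\kappa\sqrt{\log d}+\sqrt d\,\log d.$$

The letters $c,K$ denote positive constants which may change from line to line. They, and the meaning of "large $d$", depend only on the quantities held fixed.

**Theorem 2.1.** *If $h$ satisfies (2.1), then for large $d$*

$$\exp(-K\Lambda_d)\le\inf_{C\in\mathcal C_d}M_{h,\pi_\beta}(C)\le\exp(-cd^\kappa).$$

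*Moreover, $\inf_{C\in\mathcal C_d}M_{h,\pi}(C)\le\exp(-c\sqrt d)$ for every probability measure $\pi$ on $\Delta$.*

The upper bounds come from the following example. It satisfies the smoothness condition of [Segers, 2012] used in [Berghaus et al., 2013], namely

$$\partial_jC\text{ exists and is continuous on }\{u:0<u_j<1\},\qquad j=1,\dots,d.\tag{2.2}$$

Split $\{1,\dots,d\}$ into consecutive blocks $I_1,I_2,I_3$ with $|I_1|=|I_2|=\lfloor d/3\rfloor$.

**Proposition 2.2.** *There are $a,c_0>0$, depending only on $\varepsilon$, with the following property. For large $d$ there exist an extreme-value copula $C_0$ and a copula $C_1\in\mathcal C_d$, both satisfying (2.2), such that, with $k=\lfloor c_0\sqrt d\rfloor$:*

*(i) The corresponding functions $L_0,L_1$ agree outside $\mathcal B=\{x:\#\{j:x_j>a\}>k\}$, and $L_1$ is nondecreasing and 1-Lipschitz in each coordinate.*

*(ii) There are vectors $U^{(0)}\sim C_0$ and $U^{(1)}\sim C_1$ with $U^{(0)}\vee e^{-a}=U^{(1)}\vee e^{-a}$.*

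*(iii) Under $C_0$, the coordinates in $I_1\cup I_2$ are independent of each other and of those in $I_3$.*

**Lemma 2.3.** *Fix $\lambda>0$. For large $d$, $\sup_{s>0}e^{-\lambda s}\,\mathbb P(sT\in\mathcal B)$ is at most $\exp(-c\sqrt d)$ for every $\pi$, and at most $\exp(-cd^\kappa)$ for $\pi=\pi_\beta$.*

*Proof.* The probability vanishes for $s\le ak$. This gives the first claim and the case $\beta=1/2$.

Let $T\sim\pi_\beta$, $|J|=l$ and $0<lv<1$. In the Dirichlet integral substitute $t=v\mathbf 1_J+(1-lv)t'$, with Jacobian $(1-lv)^{d-1}$. Since $t_j\ge(1-lv)t_j'$ and $\theta\le1$,

$$\mathbb P(T_j>v\text{ for all }j\in J)\le(1-lv)^{\theta d-1}\le e^{-\theta dlv/2}.\tag{2.3}$$

The last bound is trivial for $lv\ge1$. Hence $\mathbb P(sT\in\mathcal B)\le d^k\exp\{-\theta dka/(2s)\}$. For $\beta<1/2$ and $s\le d^\kappa$ this is at most $\exp(-cd^\kappa)$, because $\theta d^{3/2}=d^{2\kappa}$ and $k\log d=o(d^\kappa)$. For $s>d^\kappa$ use the factor $e^{-\lambda s}$. □

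For $\beta=0$ the proof balances $e^{-\lambda s}$ against $\exp(-cd^{3/2}/s)$, which explains the value $3/4$. The next result shows that no copula can hide much better than $C_1$.

**Proposition 2.4.** *Fix $\delta\in(0,1)$. Let $\theta,p\in[1/d,1]$, and let $G_1,\dots,G_d$ be independent gamma variables with shape $\theta$ and scale $p$. For large $d$, any two copulas with $\|C-C'\|_\infty\ge\delta$ satisfy*

$$\mathbb E\,|C(e^{-G})-C'(e^{-G})|\ge\exp\Big[-K\Big\{(p\theta d+\sqrt d)\log d+\frac{\sqrt d}p\Big\}\Big],$$

*where $K$ depends only on $\delta$.*

We apply it with $C'=C_{[r]}$, where $C_{[r]}(u)=C(u^{1/r})^r$ is the copula of the maximum of $r$ observations. A crude bound on $r$ suffices.

**Lemma 2.5.** *For large $d$, every copula with $\rho(C)\ge\varepsilon$ satisfies $\|C-C_{[r]}\|_\infty\ge\varepsilon/2$ for some positive integer $r\le e^{\sqrt d}$.*

*Proof of Theorem 2.1.* By Proposition 2.2(i),

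$$M_{h,\pi}(C_1)\le\|L_1-L_0\|^2\le\int_0^\infty s^2\,\mathbb P(sT\in\mathcal B)\,\omega(s)\,ds.\tag{2.4}$$

Both upper bounds now follow from (2.1) and Lemma 2.3.

Let $C\in\mathcal C_d$, take $r$ from Lemma 2.5, and put $p=d^{\beta/2-1/4}(\log d)^{-1/2}$. With $\tilde L(st)=L(st)-sA^*(t)$, Proposition 2.4 gives

$$e^{-K\Lambda_d}\le\mathbb E|L(G)-rL(G/r)|\le\mathbb E|\tilde L(G)|+r\,\mathbb E|\tilde L(G/r)|.$$

For $i\in\{1,r\}$ we have $G/i=ST$, where $T\sim\pi_\beta$ is independent of the gamma variable $S$ with shape $\theta d\ge1$ and scale $p/i$. The density $g$ of $S$ is at most $i/p$, and $\omega(s)\ge c_he^{-(b+1)s}$. By the Cauchy–Schwarz inequality,

$$\{\mathbb E|\tilde L(G/i)|\}^2\le M_{h,\pi_\beta}(C)\int\frac{g^2}{\omega}\le M_{h,\pi_\beta}(C)\,\frac{i}{c_hp}\,\{1-(b+1)p\}^{-\theta d}.$$

Since $p\to0$, $p\theta d\le\Lambda_d$ and $r\le e^{\sqrt d}$, the lower bound follows. □

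## 3. The power of the test for extreme-value dependence

Take an i.i.d. sample of size $n$ with copula $C$. Let $\hat U_1,\dots,\hat U_n$ be the vectors of ranks divided by $n+1$, and let $C_n$ be their empirical distribution function. Put $\tilde C_n=C_n\vee n^{-\gamma}$ and $L_n=-\log\tilde C_n$. We assume that

$$\int_0^1h(y)y^{-\lambda}dy<\infty\quad\text{for some }\lambda>2,\qquad\frac12<\gamma<\frac\lambda4.\tag{3.1}$$

These conditions are among those of Theorem 4.2 in [Berghaus et al., 2013].

Let $h_n\to0$ with $\inf_n\sqrt n\,h_n>0$. Let $\widehat{\partial_jC_n}(u)$ be the difference quotient of $C_n$ over the interval of length $2h_n$ centred at $u_j$, shifted into $[0,1]$ if necessary. Write $C_{nj}$ for the margins of $C_n$. With independent standard normal multipliers $\xi_i$, define

$$\psi(v,u)=\mathbb I\{v\le u\}-C_n(u)-\sum_j\widehat{\partial_jC_n}(u)\big[\mathbb I\{v_j\le u_j\}-C_{nj}(u_j)\big],$$

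$$\mathbb C_n^\xi(u)=n^{-1/2}\sum_i\xi_i\,\psi(\hat U_i,u).$$

The test statistic, its bootstrap version and the $p$-value are

$$S_n=n\|L_n\|_\perp^2,\qquad\hat Z_n=\|\mathbb C_n^\xi/\tilde C_n\|_\perp^2,\qquad\hat p_n=\mathbb P_\xi(\hat Z_n\ge S_n),$$

where $\mathbb P_\xi$ is conditional on the data. For $\pi=\pi_0$ this is the test of [Berghaus et al., 2013], with the bootstrap distribution evaluated exactly.

**Theorem 3.1.** *Assume (2.1) and (3.1), let $\pi=\pi_\beta$, and let $n=n_d$ with $d\to\infty$. There are $c,K>0$ such that the following holds.*

*a) If $d^{11}\le n\le\exp(cd^\kappa)$, samples from $C_0$ and $C_1$ can be coupled so that*

$$S_n^{(1)}-S_n^{(0)}\to0\quad\text{and}\quad\hat p_n^{(1)}-\hat p_n^{(0)}\to0\quad\text{in probability.}$$

*In particular, if $\limsup\mathbb P_{C_0}(\hat p_n\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$, then the same holds under the alternative $C_1$.*

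*b) If $n\ge\exp(K\Lambda_d)$, then for every $\alpha\in(0,1)$*

$$\inf_{C\in\mathcal C_d}\mathbb P_C(\hat p_n\le\alpha,\ S_n>\sqrt n)\to1,\qquad\sup_{C:\,\rho(C)=0}\mathbb P_C(S_n>\sqrt n)\to0.$$

One might hope to escape part a) by adapting $h$ to the dimension. Moving weight towards $y=0$, however, also increases the noise. Let $\mathbb G_{C_0}$ be the limit of the empirical copula process. It is centred Gaussian and, for $U\sim C_0$, has the covariance of

$$\mathbb I\{U\le u\}-C_0(u)-\sum_j\partial_jC_0(u)\big[\mathbb I\{U_j\le u_j\}-u_j\big].\tag{3.2}$$

For fixed $d$ and under the conditions of Theorem 4.2 in [Berghaus et al., 2013], the limit of $S_n$ under $C_0$ is $Z_0=\|\mathbb G_{C_0}/C_0\|_\perp^2$. We use this formula to define $Z_0\in[0,\infty]$ for all $h$ and $\pi$.

**Theorem 3.2.** *There are $c>0$ and $d_0$, depending only on $\varepsilon$ and $\beta$, such that for $d\ge d_0$ and every $h\ge0$ with $0<B_h<\infty$,*

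$$M_{h,\pi_\beta}(C_1)\le\exp(-cd^\kappa)\,\mathbb EZ_0.$$

*For an arbitrary probability measure $\pi$ on $\Delta$, one has $M_{h,\pi}(C_1)\le\exp(-c\sqrt d)\,\mathbb EZ_0$ after a suitable common permutation of the coordinates of $C_0$ and $C_1$.*

**Remark 3.3.**

a) If $0<\mathbb EZ_0<\infty$, then $Z_0$ is a weighted sum of independent $\chi_1^2$ variables. Its Laplace transform gives $\mathbb P(Z_0\le\delta\,\mathbb EZ_0)\le\sqrt{e\delta}$, so its $(1-\alpha)$-quantile is at least $(1-\alpha)^2\mathbb EZ_0/e$. Thus, whatever the weight, the drift $nM_{h,\pi_\beta}(C_1)$ stays below this quantile until $n$ is of order $\exp(cd^\kappa)$. This is a comparison with the limit law. The finite-sample statement is proved only under (2.1) and (3.1).

b) The barriers belong to the $L^2$-statistic and not to the testing problem. By (4.2) below, the rule that rejects when $\rho(C_n)>\varepsilon/2$ has vanishing errors of both kinds once $n\ge d^5$. We make no claim about the cost of computing it.

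c) We leave open the logarithmic gap between $d^\kappa$ and $\Lambda_d$. In Theorem 3.1 b), uniform control of the level is proved for the critical value $\sqrt n$, and not for the bootstrap.

## 4. Proofs

### 4.1. Proof of Proposition 2.2

Put $\eta=(1/2-\varepsilon)/2$, $q=\lceil5\eta^{-3}\rceil$, $c_0=(3q)^{-1/2}$, $a=\eta/2$ and $m=|I_3|$. Then $qk^2\le m$.

*Two binary vectors.* On the $k+2$ nodes $0,1,q,4q,\dots,k^2q$ consider the divided difference weights $w_z\propto1/\prod_{z'\ne z}(z-z')$, normalized by $w_0=1$. They annihilate all polynomials of degree at most $k$, and $w_1<0$. The identity $\prod_{0\le l\le k,\,l\ne i}|i^2-l^2|=(k-i)!(k+i)!/2$ for $1\le i\le k$ gives

$$\sum_{i=1}^k|w_{qi^2}|=\sum_{i=1}^k\frac{2(k!)^2}{(qi^2-1)(k-i)!(k+i)!}\le\sum_{i\ge1}\frac2{qi^2-1}\le\eta^3.$$

The normalized positive and negative parts of $w$ are therefore laws $\nu_0,\nu_1$ on $\{0,\dots,m\}$ with the same first $k$ moments, and with $\nu_0(0)\ge1-\eta^3$ and $\nu_1(0)=0$.

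Let $B^{(i)}$ be the indicator vector of a uniformly chosen subset of $I_3$ whose size has law $(1-\eta^3)\nu_i+\eta^3\delta_m$. The probability that this subset contains $l$ given points is the expectation of a polynomial of degree $l$ in its size. Hence $B^{(0)}$ and $B^{(1)}$ have the same $k$-variate margins. Furthermore,

$$\mathbb P(B^{(0)}\ne0)\le2\eta^3,\qquad\mathbb P(B^{(1)}\ne0)=1,\qquad\mathbb P(B_j^{(i)}=1)\ge\eta^3.$$

*The copulas.* We use the Poisson construction of [de Haan, 1984], with marks that change along the process. Let the $V_j$ be uniform on $[1,1+\eta]$, independent of each other and of the $B^{(i)}$. Put

$$\mu=\mathbb EB_j^{(i)}V_j\ge\eta^3,\qquad W_j^{(i)}=B_j^{(i)}V_j/\mu,\qquad\tau=\eta^{-2},\qquad z_0=\frac{\mu\tau}{1+\eta}.$$

Then $z_0\ge a$ and $z_0W_j^{(i)}\le\tau$.

Attach independent copies $(W_r^{(0)},W_r^{(1)})$ to the points $\Gamma_r$ of a unit Poisson process on $(0,\infty)$. For $j\in I_3$ let $Y_j^{(0)}=\min_r\Gamma_r/W_{rj}^{(0)}$. Define $Y_j^{(1)}$ in the same way, but use $W_r^{(1)}$ whenever $\Gamma_r>\tau$. For $j\notin I_3$ let $Y_j^{(0)}=Y_j^{(1)}$ be further independent standard exponential variables.

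Let $C_i$ be the distribution function of $U^{(i)}=e^{-Y^{(i)}}$. With $R_i(x)=\max_{j\in I_3}x_jW_j^{(i)}$, the Poisson void probabilities give

$$L_0(x)=\sum_{j\notin I_3}x_j+\mathbb ER_0(x),$$

$$L_1(x)=\sum_{j\notin I_3}x_j+\mathbb E\{R_0(x)\wedge\tau\}+\mathbb E\{R_1(x)-\tau\}_+.$$

Since $W_j^{(0)}$ and $W_j^{(1)}$ have the same law and mean one, $C_0$ and $C_1$ are copulas. The function $L_0$ is homogeneous, so $C_0$ is an extreme-value copula.

*Properties.* Property (iii) holds by construction. Points $\Gamma_r>\tau$ only produce ratios larger than $z_0\ge a$, which gives (ii).

The variable $\{R_i(x)-\tau\}_+$ involves only coordinates with $x_j>a$. Outside $\mathcal B$ its law therefore does not depend on $i$, and $L_0=L_1$ there. Increasing $x_j$ increases $L_1$ by at most the increase of

$$\mathbb E\{x_jW_j^{(0)}\wedge\tau\}+\mathbb E\{x_jW_j^{(1)}-\tau\}_+=x_j.$$

This proves (i) and $C_1\ge\Pi$.

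Let $j\in I_3$ and $x_j>0$. On $\{W_j^{(i)}>0\}$, the variable $x_jW_j^{(i)}$ differs almost surely from $\tau$ and from all other $x_lW_l^{(i)}$. By dominated convergence, $\partial_jL_i$ exists and is continuous on $\{x_j>0\}$, with values in $[0,1]$. The formula $\partial_jC_i=C_i\,\partial_jL_i/u_j$ then gives (2.2), including continuity at points where another coordinate is zero.

Finally,

$$L_1(z_0\mathbf 1_{I_3})\le2\eta^3\tau=2\eta,\qquad L_1\{(1+\eta)^2z_0\mathbf 1_{I_3}\}\ge\eta\tau=1/\eta.$$

At the two corresponding points an extreme-value copula takes values $v$ and $v^{(1+\eta)^2}$. These differ by at most $\{(1+\eta)^2-1\}/e\le\eta$. Hence

$$2\rho(C_1)\ge e^{-2\eta}-e^{-1/\eta}-\eta\ge1-4\eta=2\varepsilon.\qquad\square$$

### 4.2. Proof of Proposition 2.4

Let $e^{-Y}\sim C$ and $e^{-Y'}\sim C'$, and put $D(x)=\mathbb P(Y\ge x)-\mathbb P(Y'\ge x)$. Choose $x$ with $|D(x)|\ge\delta$. The margins are standard exponential, so $x_j\le\bar x-1$ for all $j$, where $\bar x=1+\log(1/\delta)$.

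We approximate the orthant indicator at $x$ by a combination of orthant indicators whose corners differ from $G$ in few coordinates. Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on $[0,d^{-2}]$, and let $\zeta,G,Y,Y'$ be independent. Define

$$N_1(y)=\#\{j:y_j<x_j+\zeta_j\},\qquad N_2(y)=\#\{j:y_j<G_j\},$$

$$m_1=\lceil2\sqrt d\log(32/\delta)\rceil,\qquad m_2=\lceil16p\theta d/\delta\rceil.$$

With the Chebyshev polynomial $\mathsf T$ of degree $m_1$, put

$$Q(z)=\mathsf T\Big(\frac{d-z}{d-1}\Big)\Big/\mathsf T\Big(\frac d{d-1}\Big).$$

The denominator is at least $(1+d^{-1/2})^{m_1}/2\ge16/\delta$. Thus $Q(0)=1$ and $|Q|\le\delta/16$ on $[1,d]$. Set

$$F(y)=\mathbb I\{y\ge\zeta\wedge G\}\;Q(N_1(y))\;\mathbb I\{N_2(y)\le m_2\}.$$

Whatever the dependence of $Y$, we have $\mathbb EN_2(Y)\le d\,\mathbb EG_1=p\theta d$. Markov's inequality and two union bounds give

$$\begin{aligned}\mathbb E|F(Y)-\mathbb I\{Y\ge x\}|&\le\mathbb P(Y\not\ge\zeta)+\mathbb P(N_2(Y)>m_2)+\frac\delta{16}+\mathbb P(Y\ge x,\ Y\not\ge x+\zeta)\\&\le\frac2d+\frac\delta8\le\frac\delta4.\end{aligned}$$

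The same holds for $Y'$, so

$$|\mathbb EF(Y)-\mathbb EF(Y')|\ge\delta/2.\tag{4.1}$$

Next we expand the last two factors of $F$. The first has the multilinear form

$$Q(N_1(y))=\sum_{|J|\le m_1}c_J\prod_{j\in J}\mathbb I\{y_j\ge x_j+\zeta_j\}.$$

Since $|Q|\le1$ on $\{0,\dots,d\}$, Möbius inversion gives $|c_J|\le2^{|J|}$, and hence $\sum|c_J|\le(3d)^{m_1}$. With $e_j=\mathbb I\{y_j\ge G_j\}$, the second factor is

$$\mathbb I\{N_2(y)\le m_2\}=\sum_{|I|\le m_2}\prod_{j\in I}(1-e_j)\prod_{j\notin I}e_j=\sum_{|J'|\le m_2}c'_{J'}\prod_{j\notin J'}e_j,$$

where $\sum|c'_{J'}|\le(3d)^{m_2}$. All coefficients are deterministic. Consequently,

$$\mathbb EF(Y)-\mathbb EF(Y')=\sum_{J,J'}c_Jc'_{J'}\,\mathbb ED(Z^{J,J'}),$$

$$Z_j^{J,J'}=\max\big[\zeta_j\wedge G_j,\ (x_j+\zeta_j)\mathbb I\{j\in J\},\ G_j\mathbb I\{j\notin J'\}\big].$$

The coordinates of $Z^{J,J'}$ are independent. The density $f$ of $G_j$ satisfies $f(z)\ge e^{-z/p}/(\bar xd)$ on $(0,\bar x]$, because $p\le1$ and $\Gamma(\theta)\le1/\theta\le d$. There are three cases, for large $d$.

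- If $j\notin J\cup J'$, the $j$th coordinate equals $G_j$.
- If $j\in J'\setminus J$, it equals $G_j$ or $\zeta_j$. Its density is at most $f+d^2\mathbb I_{[0,d^{-2}]}\le d^4f$.
- If $j\in J$, it equals $G_j$ or $x_j+\zeta_j$. Its density is at most $f+d^2\mathbb I_{[0,\bar x]}\le d^4e^{\bar x/p}f$.

Together with (4.1) this yields

$$\delta/2\le(3d^5)^{m_1+m_2}\,e^{\bar xm_1/p}\;\mathbb E|D(G)|,$$

which is the assertion. □

### 4.3. Proof of Lemma 2.5

Suppose that $\|C-C_{[r]}\|_\infty<\varepsilon/2$ for all $r\le e^{\sqrt d}$. We construct a nearby extreme-value copula by averaging over scales.

Let $N=\lfloor e^{\sqrt d}/d^3\rfloor$, $r_0=\lceil\log d\rceil$, $e^{-Y}\sim C$ and $W_j=\min(1/Y_j,d^2N)$. Then $\mu=\mathbb EW_j=\log(d^2N)+O(1)\sim\sqrt d$. By the construction of $C_0$ in Section 4.1, the function $\ell(x)=\mu^{-1}\mathbb E\max_jx_jW_j$ defines an extreme-value copula $e^{-x}\mapsto e^{-\ell(x)}$.

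Fix $x\in[d^{-2},d]^d$ and put $g(v)=1-C(e^{-x/v})$, a nonincreasing function. The probability $\mathbb P(\max_jx_jW_j>v)$ is at most $g(v)$. It equals $g(v)$ for $v<N$ and vanishes for $v\ge d^3N$. Integrating over $v$ gives

$$\sum_{r=r_0}^Ng(r)\le\mu\,\ell(x)\le r_0+\sum_{r=r_0}^{d^3N}g(r).$$

Both $\sum_{r=r_0}^N1/r$ and $\sum_{r=r_0}^{d^3N}1/r$ equal $(1+o(1))\mu$. Therefore

$$(1-o(1))\,g_1\le\ell(x)\le(1+o(1))\,g_2+o(1),$$

where $g_1,g_2$ are convex combinations of the numbers $rg(r)$, $r_0\le r\le d^3N$. The $o(1)$ terms depend only on $d$.

Now $C_{[r]}(e^{-x})=(1-g(r))^r$ differs from $e^{-rg(r)}$ by at most $1/r$. So all the numbers $e^{-rg(r)}$, and with them $e^{-g_1}$ and $e^{-g_2}$, lie within $\varepsilon/2+1/r_0$ of $C(e^{-x})$. It follows that

$$|e^{-\ell(x)}-C(e^{-x})|\le\varepsilon/2+o(1).$$

Moving an arbitrary $x$ into $[d^{-2},d]^d$ changes the value of any copula by at most $1/d+de^{-d}$. Thus $\rho(C)\le\varepsilon/2+o(1)<\varepsilon$, a contradiction. □

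### 4.4. Proof of Theorem 3.1

*Bounds for all $C\ge\Pi$.* We may take the observations to be $U_1,\dots,U_n\sim C$. Let $F_n$ be their empirical distribution function. Lower orthants form a VC class of dimension $d$, so $\mathbb E\|F_n-C\|_\infty\le K\sqrt{d/n}$ with an absolute constant (see [Vershynin, 2018, Theorem 8.3.23]). The event

$$\Omega=\{\|F_n-C\|_\infty\le d/(2\sqrt n)\}$$

therefore has probability $1-O(d^{-1/2})$, uniformly in $C$ and $n$. We work on $\Omega$.

The sets $\{i:\hat U_{ij}\le u_j\}$ and $\{i:U_{ij}\le u_j\}$ are nested, and their sizes differ by at most $n\|F_n-C\|_\infty+1$. Summing over $j$ gives

$$\|C_n-C\|_\infty\vee\|\tilde C_n-C\|_\infty\le d^2/\sqrt n.\tag{4.2}$$

If $y\ge2d^2/\sqrt n$, then $\tilde C_n(y^t)\ge y/2$. Otherwise $\tilde C_n(y^t)\ge n^{-\gamma}\ge\{y/(2d^2)\}^{2\gamma}$. The last bound thus holds in both cases, for $\tilde C_n$ as well as for $C$. Also $0\le\widehat{\partial_jC_n}\le3$ for large $n$, so $|\psi|\le4d$. With $H(s)=d^2(2d^2e^s)^{2\gamma}$ we obtain the pointwise bounds

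$$\sqrt n\,|L_n-L|\le H,\qquad\mathbb E_\xi(\mathbb C_n^\xi/\tilde C_n)^2\le H^2.\tag{4.3}$$

By (3.1), $\|H\|^2\le d^K$.

*Part b).* If $\rho(C)=0$, then $\|L\|_\perp=0$, and (4.3) gives $S_n\le\|H\|^2=o(\sqrt n)$.

If $C\in\mathcal C_d$ and $K$ is large enough, Theorem 2.1 gives $M_{h,\pi_\beta}(C)\ge n^{-1/4}$. Then $\sqrt{S_n}\ge n^{3/8}-\|H\|>n^{1/4}$. By Markov's inequality, $\hat p_n\le\|H\|^2/\sqrt n\to0$.

*Part a), coupling.* Use $n$ independent copies of the pair in Proposition 2.2(ii) and the same multipliers for both samples. Suppose that $\Omega$ holds for both.

For $u_j\ge e^{-a/2}$, the set $\{i:\hat U_{ij}>u_j\}$ indexes the largest entries of column $j$, at most $n(1-e^{-a/2})+1$ of them. At least $n(1-e^{-a})-d\sqrt n$ entries of that column exceed $e^{-a}$, and these entries agree in the two samples. For large $d$ the set is therefore the same in both samples. Since $h_n\to0$, the functions $L_n$ and $\mathbb C_n^\xi/\tilde C_n$ agree for the two samples outside

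$$\mathcal S=\{(s,t):s\max_jt_j>a/4\}.$$

By (2.3), $\mathbb P\{(s,T)\in\mathcal S\}\le d\exp\{-a\sqrt d/(8s)\}$. Splitting the integral at $s=d^{1/4}$ and using $4\gamma<\lambda$ gives $\|H\mathbb I_{\mathcal S}\|\le\exp(-cd^{1/4})$. From (4.3),

$$\Big|\sqrt{S_n^{(1)}}-\sqrt{S_n^{(0)}}\Big|\le2\|H\mathbb I_{\mathcal S}\|+\sqrt n\,\|L_1-L_0\|,$$

$$\mathbb E_\xi|\hat Z_n^{(1)}-\hat Z_n^{(0)}|\le4\|H\mathbb I_{\mathcal S}\|\,\|H\|.$$

By (2.4) and Lemma 2.3, $\|L_1-L_0\|^2\le\exp(-c_1d^\kappa)$ for some $c_1>0$. Take $c=c_1/2$ in the statement. Since $S_n^{(0)}\le d^K$, we get for some $c_2>0$

$$|S_n^{(1)}-S_n^{(0)}|+\mathbb E_\xi|\hat Z_n^{(1)}-\hat Z_n^{(0)}|\le\exp(-c_2d^{1/4}).\tag{4.4}$$

*Part a), the $p$-values.* It remains to show that $\hat Z_n^{(0)}$ is not concentrated at this scale. We drop the superscript. Given the data, $\hat Z_n$ is a weighted sum of independent $\chi_1^2$ variables. Let $\hat\lambda_1$ be the largest weight. The function

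$$g(s,t)=\frac{\mathbb I_{(3/2,2]}(s)-\mathbb I_{(1,3/2]}(s)}{s\,\omega(s)}$$

is orthogonal to all functions $sA(t)$, and $\|g\|\le K$. Put $\phi(v)=\langle g,\psi(v,\cdot)/\tilde C_n\rangle$ and

$$\chi(v)=\prod_{j=1}^2\big[\mathbb I\{v_j\le e^{-2}\}-e^{-2}\big].$$

Since $|\chi|\le1$,

$$\|g\|^2\hat\lambda_1\ge\operatorname{Var}_\xi\langle g,\mathbb C_n^\xi/\tilde C_n\rangle=\int\phi^2\,dC_n\ge\Big(\int\phi\chi\,dC_n\Big)^2.$$

For fixed $u$, the function $\psi(\cdot,u)\chi$ is a combination of lower orthant indicators whose absolute coefficients sum to $O(d)$. By (4.2), replacing $dC_n$ by $dC_0$ changes its integral by $O(d^3/\sqrt n)$.

By Proposition 2.2(iii), $\chi$ is orthogonal under $C_0$ to every function of one coordinate. Hence, for $u=e^{-st}$ with $s\le2$,

$$\int\psi(v,u)\chi(v)\,dC_0(v)=e^{-4}C_0(u)(e^{st_1}-1)(e^{st_2}-1).$$

Here $C_0(u)\ge e^{-2}$, so $C_0(u)/\tilde C_n(u)=1+O(d^2/\sqrt n)$.

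Let $f(s)=s^{-1}\mathbb E(e^{sT_1}-1)(e^{sT_2}-1)$. This is a power series with nonnegative coefficients, and $f'(s)\ge\mathbb ET_1T_2\ge1/(2d^2)$. For $n\ge d^{11}$ we conclude that

$$\int\phi\chi\,dC_n=e^{-4}\int_1^{3/2}\{f(s+\tfrac12)-f(s)\}\,ds+O(d^3/\sqrt n)\ge cd^{-2}.$$

Thus $\hat\lambda_1\ge cd^{-4}$. The $\chi_1^2$ density is decreasing, so $\hat Z_n^{(0)}$ falls into any interval of length $l$ with conditional probability at most $(l/\hat\lambda_1)^{1/2}$. With (4.4),

$$\begin{aligned}|\hat p_n^{(1)}-\hat p_n^{(0)}|&\le\mathbb P_\xi\big(|\hat Z_n^{(1)}-\hat Z_n^{(0)}|>d^{-5}\big)+\mathbb P_\xi\big(|\hat Z_n^{(0)}-S_n^{(0)}|\le2d^{-5}\big)\\&=O(d^{-1/2}).\qquad\square\end{aligned}$$

### 4.5. Proof of Theorem 3.2

Writing a variance as half a mean squared difference gives

$$\|f\|_\perp^2=B_h^{-1}\iint_{s<s'}\mathbb E\Big\{\frac{f(s',T)}{s'}-\frac{f(s,T)}s\Big\}^2(ss')^2\omega(s)\omega(s')\,ds\,ds'.\tag{4.5}$$

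It suffices to compare signal and noise for each pair $s<s'$. This removes $h$ from the problem.

*Signal.* By Proposition 2.2(i), $0\le L_1(s't)-L_1(st)\le s'-s$ and $0\le L_1(st)\le s$. Therefore

$$\Big|\frac{L_1(s't)}{s'}-\frac{L_1(st)}s\Big|\le1-\frac s{s'}.$$

The left side vanishes unless $s't\in\mathcal B$. For $f=L_1$, the expectation in (4.5) is thus at most $(1-s/s')\,\mathbb P(s'T\in\mathcal B)$.

*Noise.* Fix $t$ and put $\sigma_i=\sum_{j\in I_i}t_j$. By Proposition 2.2(iii), the map

$$\varphi\mapsto\mathbb E[\varphi\mid U_{I_1},U_{I_2}]-\mathbb E[\varphi\mid U_{I_1}]-\mathbb E[\varphi\mid U_{I_2}]+\mathbb E\varphi$$

is an orthogonal projection which annihilates functions of one coordinate. At $u=e^{-st}$ it sends (3.2), divided by $C_0(u)$, to

$$N(s)=\prod_{i=1}^2\big[e^{s\sigma_i}\,\mathbb I\{U_j\le e^{-st_j}\text{ for all }j\in I_i\}-1\big].$$

We have $\mathbb EN(s)N(s')=v_t(s\wedge s')$, where $v_t(s)=(e^{s\sigma_1}-1)(e^{s\sigma_2}-1)$ is convex and vanishes at zero. Hence

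$$\mathbb E\Big\{\frac{N(s')}{s'}-\frac{N(s)}s\Big\}^2=\frac{v_t(s')-v_t(s)}{s'^2}+v_t(s)\Big(\frac1s-\frac1{s'}\Big)^2\ge\Big(1-\frac s{s'}\Big)\frac{v_t(s')}{s'^2}.$$

A projection does not increase second moments. Combining the two bounds in (4.5) gives

$$M_{h,\pi}(C_1)\le\mathbb EZ_0\cdot\sup_{s>0}\frac{s^2\,\mathbb P(sT\in\mathcal B)}{\mathbb Ev_T(s)},\tag{4.6}$$

with $0/0=0$. It remains to bound the supremum.

*Dirichlet measures.* Each $\sigma_i$ has mean $\lfloor d/3\rfloor/d$ and variance at most $1/(4\theta d)$. For large $d$, both exceed $1/4$ with probability at least $1/2$. Therefore

$$\mathbb Ev_T(s)\ge(e^{s/4}-1)^2/2\ge s^2e^{s/4}/32,$$

and Lemma 2.3 gives the first assertion.

*Arbitrary measures.* First let $\pi$ be exchangeable. Condition on the ordered coordinates of $T$, breaking ties at random, and suppose that $sT\in\mathcal B$. The largest coordinate belongs to $I_1$ with probability at least $1/4$. Given this, the expected proportion of the next $k$ largest that belong to $I_2$ is at least $1/4$. That proportion is then at least $1/8$ with probability at least $1/8$.

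On this event $\sigma_1\ge1/d$ and $s\sigma_2\ge ak/8$, so

$$\mathbb Ev_T(s)\ge\frac1{32}\,\mathbb P(sT\in\mathcal B)\,\frac{s^2}{2d^2}\,(e^{ak/8}-1).$$

The supremum in (4.6) is therefore at most $\exp(-c\sqrt d)$.

For general $\pi$, apply this to the average of $\pi$ over all permutations of the coordinates. Both $M_{h,\pi}(C_1)$ and $\mathbb EZ_0$ are linear in $\pi$, so the inequality holds for at least one permutation. □
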